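# Inferring pure context-free languages with prescribed production lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which restrictions on the lengths of right hand sides make pure context-free languages inferable from positive data. The grammars have a single axiom and no erasing productions, and the lengths must belong to a given set $K$. Suppose first that the finite alphabet is not fixed in advance. If $K$ is recursively enumerable, then inference is possible exactly when $K$ is finite. Nevertheless, it is possible for some infinite sets. For $K=\{k_1<k_2<\cdots\}$, a learner, not necessarily computable, exists if and only if for every $c$ there is a $j$ with $k_{j+1}>\beta(c^{k_j})$, where $\beta$ is the busy beaver function. We also characterize the sets $K$ that admit a computable learner. For fixed alphabets and arbitrary learners, we determine up to an absolute additive constant the number of letters at which inference becomes impossible.

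*Keywords:* grammatical inference, identification in the limit, pure languages, tell-tale sets, busy beaver function.

## 1 Introduction

A pure grammar has no hidden symbols: every word occurring in a derivation belongs to its language [13]. The lengths of the right hand sides are therefore a real restriction on such a grammar, whereas for Chomsky type grammars they can be normalized away.

This restriction matters for inference from positive data. Tanida and Yokomori [17] proved that the class of all pure context-free languages is not inferable. Koshiba, Mäkinen and Takada [11] proved that it becomes inferable when all right hand sides have one fixed length or, more generally, when their lengths obey a fixed bound. Bounding the number of productions is also enough, by Shinohara's theorem [15]; see [11] for deterministic pure grammars. These positive results rest on finite thickness [1] or finite elasticity [18].

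Thus a finite set of admissible lengths gives an inferable class, and the set of all lengths does not. We study the cases in between, which do not seem to have been considered. What happens if the lengths must be squares, or powers of two, or members of some far sparser set? Finite thickness and finite elasticity both fail for every infinite set of lengths (Remark 8), so they do not answer the question.

We attach to every infinite set $K$ a number $\gamma(K)\in[1,\infty]$, which compares the gaps of $K$ with the busy beaver function. We prove the following.

- Over $n$ letters a learner, not necessarily computable, exists if $n<\gamma(K)$, and none exists if $n>\gamma(K)+C$. Here $C$ is an absolute constant.
- Over unrestricted finite alphabets such a learner exists if and only if $\gamma(K)=\infty$. A computable one exists if and only if, in addition, the positions of the required gaps can be bounded with an oracle for the halting problem.
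- Every infinite recursively enumerable set has $\gamma(K)=1$, and so fails already over $C+2$ letters. On the other hand, the positive integers can be split into two sets each of which admits a computable learner.

Computability plays no part in the definition of the first property, which is a purely combinatorial property of a class of languages. Its threshold is nevertheless given by the busy beaver function.

We use several known ideas. The learners and the obstacles to learning come from Angluin's tell-tale sets [1] and the locking sequences of Blum and Blum [4]. Invalid computations of Turing machines were introduced into the theory of context-free languages by Hartmanis [10]. Comparing grammars that share their nonterminal sentential forms is a device familiar from undecidability proofs for sentential forms [14]. Invalid computations and related constructions are a standard source of nonrecursive bounds; for a recent example in learning theory, see Arenas et al. [2]. The main new step here is to feed the digits of Chaitin's number $\Omega$ [6] to one fixed grammar through productions of the permitted lengths.

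## 2 Preliminaries

The length of a word $w$ is written $lg(w)$. A *subword* is a contiguous part of a word. All alphabets are finite subsets of a fixed countable set of letters, and $\Sigma_n$ consists of the first $n$ letters.

As in [11], a *pure grammar* is a triple $G=(\Sigma,P,s)$, where $s\in\Sigma^+$ is the axiom and $P$ is a finite set of productions $a\to\alpha$ with $a\in\Sigma$ and $\alpha\in\Sigma^+$. Its language is $L(G)=\{w\mid s\Rightarrow^*w\}$. Derivations never shorten words. Hence membership is decidable, and the axiom is a shortest word of the language.

Let $K$ be a set of positive integers. We call $G$ a *$K$-grammar* if the length of each right hand side belongs to $K$. The languages of $K$-grammars form the class $\mathcal P(K)$, and those of $K$-grammars over $\Sigma_n$ form the class $\mathcal P_n(K)$. Unless stated otherwise, $K=\{k_1<k_2<\cdots\}$ is infinite.

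A *learner* maps finite sequences of words to pure grammars, which need not be $K$-grammars. It identifies $L$ in the limit [9] if, on every enumeration of $L$, its conjectures converge to one grammar for $L$. A class is *identifiable* if some learner identifies all its members. It is *inferable* if some computable learner does so.

A function or a set is *limit computable* if it is computable with an oracle for the halting problem. For total functions this is the same as being the pointwise limit of a computable sequence of functions [16].

For a grammar $G$ with axiom $s$, put
$$T(G,N)=\{s\}\cup\{w\in L(G)\mid lg(w)\le N\}.$$
We say that $N$ is a *tell-tale bound* for $G$ in a class $\mathcal C$ if no $L\in\mathcal C$ satisfies $T(G,N)\subseteq L\subsetneq L(G)$. Any number larger than a tell-tale bound is again one. Our classes need not be indexed families, so we include a proof of the version of Angluin's criterion that we use.

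**Lemma 1** (cf. [1,4]) *Let $\mathcal G$ be the set of all pure grammars, or of all those over $\Sigma_n$, and let $\mathcal C$ be a class of languages generated by grammars in $\mathcal G$.*

*(i) If every $G\in\mathcal G$ has a tell-tale bound in $\mathcal C$, then $\mathcal C$ is identifiable. If such a bound is limit computable from $G$, then $\mathcal C$ is inferable.*

*(ii) If $\mathcal C$ is identifiable, then every $G$ with $L(G)\in\mathcal C$ has a tell-tale bound in $\mathcal C$. If $\mathcal C$ is inferable, then an algorithm with an oracle for the halting problem finds a bound from any such $G$.*

**Proof.** (i) Let $N_t(G)$ converge to a tell-tale bound for $G$; in the second case choose it computable in $t$ and $G$. Enumerate $\mathcal G$. After $t$ examples, forming a set $S$, conjecture the first $G$ among the first $t$ grammars such that $T(G,N_t(G))\subseteq S\subseteq L(G)$. If there is none, conjecture anything.

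Let $L$ be the target. A grammar with $L\not\subseteq L(G)$ eventually fails the second inclusion. A grammar with $L\subsetneq L(G)$ eventually fails the first. A grammar for $L$ eventually satisfies both. Hence the learner converges to the first grammar for $L$.

(ii) Suppose that a learner identifies $L=L(G)$. There is a finite sequence $\tau$ of words of $L$ such that no extension by words of $L$ changes the conjecture. Otherwise we could build an enumeration of $L$ that forces infinitely many changes. The conjecture on any such $\tau$ generates $L$. So the learner fails on every proper sublanguage of $L$ containing the words of $\tau$, and the largest length of a word in $\tau$ is a tell-tale bound. For a computable learner the defining property of $\tau$ is co-recursively enumerable, so $\tau$ can be found with the oracle. ∎

Fix an optimal prefix-free machine $U$ whose outputs are natural numbers (see [12]). The *busy beaver function* $\beta(x)$ is the largest output of a halting program of length at most $x$, or $0$ if there is no such program. It is nondecreasing, unbounded, and limit computable on the integers. By the optimality of $U$, for every partial computable $\varphi:\{0,1\}^*\to\mathbb N$ there is a constant $e$ such that
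$$\varphi(z)\le\beta(2\,lg(z)+e)\quad\text{whenever $\varphi(z)$ is defined.}\tag{1}$$
The sum $\Omega$ of $2^{-lg(\pi)}$ over all halting programs $\pi$ is an irrational number between $0$ and $1$ [6,12]. Let $0.\omega_1\omega_2\ldots$ be its binary expansion.

For a real number $c\ge1$, we say that $K$ has a *$c$-gap at $k_j$* if
$$k_{j+1}>\beta(c^{k_j}).$$
We define
$$\gamma(K)=\sup\{c\ge1\mid K\text{ has infinitely many $c$-gaps}\}.$$
The value $c=1$ always qualifies. Changing $U$ only shifts the argument of $\beta$ by a bounded amount, so it does not affect $\gamma(K)$. Each $k_j$ carries a $c$-gap only for a bounded range of $c$. Hence $\gamma(K)=\infty$ if and only if $K$ has at least one $c$-gap for every $c$.

## 3 A negative result

We construct a language in $\mathcal P(K)$ that is approximated from below by other languages in $\mathcal P(K)$. A fixed set of productions generates all terminal words, of suitable lengths, except certain computations of a Turing machine. A computation whose input begins with many correct digits of $\Omega$ is very long. Each of the short computations contains a short subword witnessing a departure from these digits, and we generate it by a production that inserts this subword.

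Let $\Omega_t$ be the sum of $2^{-lg(\pi)}$ over the programs $\pi$ of length at most $t$ that halt within $t$ steps with output at most $t$. These numbers are computable and converge to $\Omega$ from below. Fix a deterministic one-tape Turing machine that, on input $\sigma\in\{0,1\}^*$, searches for a $t$ with $\Omega_t>0.\sigma$. If it finds one, it makes at least $t$ further moves and halts. Its initial state $q_0$ is never re-entered.

Write a halting computation with configurations $D_0,D_1,\ldots$ in the usual form
$$D_0\#D_1^R\#D_2\#D_3^R\#\cdots\#,\qquad D_0=q_0\sigma,$$
where $R$ denotes reversal. Let $V_0$ be the set of these words and $\Delta$ their alphabet. Each word of $V_0$ contains $q_0$ exactly once. Let $\square$ be a new letter.

**Lemma 2** *(i) For every $\ell$, the set $V_0$ contains a computation with input $\omega_1\ldots\omega_\ell$.*

*(ii) A word of $V_0$ whose input begins with $\omega_1\ldots\omega_\ell$ has length at least $\beta(\ell)+\ell$.*

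*(iii) The nonempty words over $\Delta\cup\{\square\}$ that are not in $V_0$ after deletion of all letters $\square$ form a linear language.*

**Proof.** (i) holds because $0.\omega_1\ldots\omega_\ell<\Omega$.

For (ii), the number $t$ found by the machine satisfies $\Omega_t>\Omega-2^{-\ell}$. Hence every halting program of length at most $\ell$ is counted in $\Omega_t$, and $t\ge\beta(\ell)$. The word contains the input and at least $t$ further configurations.

Part (iii) is the standard fact about invalid computations [3,10]. A pushdown automaton skips the letters $\square$ and guesses what is wrong. Its finite control can detect that the input is not a properly written list of configurations from an initial to a halting one. Alternatively, it pushes one configuration and, while popping it, detects that the next one is not its successor. The automaton makes at most one turn, so its language is linear [8]. ∎

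Let $r\ge2$, let $A$ consist of $r$ new letters, and put $\Gamma=\Delta\cup\{\square\}\cup A$. Let $V$ be the set of words over $\Gamma$ that belong to $V_0$ after deletion of all letters of $A\cup\{\square\}$. We use the letters of $A$ to give addresses to the digits of $\Omega$.

For each $p\ge1$, take a de Bruijn sequence of order $p$ over the set $A^p$ [5]. This is a sequence of $r^{p^2}+p-1$ words from $A^p$ in which every $p$-tuple of such words occurs exactly once as consecutive terms. List these sequences one after another for $p=1,2,\ldots$, obtaining $u_1,u_2,\ldots$. Put $\omega_0=q_0$ and
$$x_\ell=\omega_0u_1\omega_1u_2\omega_2\ldots u_\ell\omega_\ell .$$
Let $h_0=\omega_0$. For $i\ge1$ and $p=lg(u_i)$ we have $p\le i$, and we let
$$h_i=\omega_{i-p}u_{i-p+1}\omega_{i-p+1}\ldots u_i\omega_i ,$$
which is a suffix of $x_i$.

An *$\ell$-error* is a word $h_iz$ such that $0\le i<\ell$, $z\in\Gamma^+$, $lg(z)\le lg(u_{i+1})+1$, and $z$ is not a prefix of $u_{i+1}\omega_{i+1}$. An $\ell$-error is also an $\ell'$-error for every $\ell'\ge\ell$. For $m\ge5$, put
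$$\mu(m)=\bigl(\lfloor\sqrt{m-1}\rfloor-1\bigr)^2 .$$
The function $\mu$ is nondecreasing, and $\mu(m)/m$ tends to $1$.

**Lemma 3** *(i) If $m\ge5$ and $\ell=r^{\mu(m)}$, then every $\ell$-error has length at most $m$.*

*(ii) A word of $V$ that has no $\ell$-error as a subword has length at least $\beta(\ell)+\ell$.*

*(iii) For every $\ell$, the set $V$ contains words of all sufficiently large lengths that have no $\ell$-error as a subword.*

**Proof.** (i) Let $p=\lfloor\sqrt{m-1}\rfloor-1$, so that $\ell=r^{p^2}$. The words $u_1,\ldots,u_\ell$ have length at most $p$. Thus an $\ell$-error has length at most $1+p(p+1)+(p+1)=(p+1)^2+1\le m$.

(ii) Let $w$ be such a word. It contains $x_0=q_0$. Suppose that $w=yx_iy'$ with $i<\ell$. Then $y'$ contains $\#$, so it is not a prefix of $u_{i+1}\omega_{i+1}$. If $y'$ did not begin with $u_{i+1}\omega_{i+1}$, the first mismatch would give an $\ell$-error. Hence $w$ contains $x_{i+1}$, and by induction it contains $x_\ell$. The input of the underlying computation therefore begins with $\omega_1\ldots\omega_\ell$, and Lemma 2(ii) applies.

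(iii) Choose $y$ with $q_0\omega_1\ldots\omega_\ell\#y\in V_0$, and let $v=x_\ell\#y\square^t$ for any $t\ge0$. Then $v\in V$. It suffices to show that each $h_i$ with $i<\ell$ occurs only once in $v$, because its occurrence at the end of the prefix $x_i$ is followed by $u_{i+1}\omega_{i+1}$.

This is clear for $i=0$. Let $i\ge1$ and $p=lg(u_i)$. The maximal subwords of $v$ over $A$ are $u_1,\ldots,u_\ell$. An occurrence of $h_i$ thus gives an occurrence of the tuple $(u_{i-p+1},\ldots,u_i)$ as consecutive terms of $u_1,u_2,\ldots$. If all members of the tuple have length $p$, it occurs only once by the de Bruijn property. Otherwise it contains a word of length $p$ immediately preceded by a shorter word. This happens at just one place in the sequence, which again fixes the position. ∎

Next we define the fixed productions. Take a Chomsky type grammar for the language of Lemma 2(iii), with productions of the forms $X\to aX'$, $X\to X'a$ and $X\to a$. The first two kinds are *continuing* and the third is *terminating*. For each production containing $\square$, add copies with $\square$ replaced by each letter of $A$. The resulting grammar generates $\Gamma^+\setminus V$, and its number of nonterminals does not depend on $r$.

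Add a nonterminal $Y$ with the productions $Y\to aY$ and $Y\to Ya$ for all $a\in\Gamma$. Add also a nonterminal $b$ whose right hand sides are those of the old start symbol together with those of $Y$. Call the whole set of productions $Q$. The words over $\Gamma$ derivable from $b$ are those of $\Gamma^+\setminus V$. The derivable words containing $Y$ are all the words $yYy'$ with $yy'\in\Gamma^+$. Terminals and nonterminals together number $r+C$, where $C$ is independent of $r$. This defines the constant $C$ for the rest of the paper. We identify these letters with $\Sigma_{r+C}$.

We now adapt the lengths to $K$. Let $M$ be the set of all nonempty sums of numbers $k-1$ with $k\in K\setminus\{1\}$, and let $d$ be its greatest common divisor. As for every additive semigroup of positive integers, there is an $F\ge1$ such that $M$ contains all multiples of $d$ that are at least $F$. Moreover, $M$ is generated by the numbers $k-1$ with $k$ in some finite set $K_0\subseteq K\setminus\{1\}$.

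Let $P_0$ be the finite set of productions $Z\to\alpha$ such that $Z$ is a nonterminal, $Z\Rightarrow_Q^+\alpha$, and $lg(\alpha)\in K_0$. Then
$$b\Rightarrow^+_{P_0}\alpha\quad\text{if and only if}\quad b\Rightarrow_Q^+\alpha\ \text{ and }\ lg(\alpha)-1\in M.\tag{2}$$
The forward implication is immediate. Conversely, a $Q$-derivation of $\alpha$ consists of $lg(\alpha)-1$ continuing steps, possibly followed by one terminating step. Cut the continuing steps into groups of sizes $k-1$ with $k\in K_0$, and attach the terminating step, if any, to the last group. Each group is then an application of a production of $P_0$.

**Lemma 4** *Fix $K$ and an index $j_0$ such that $k_{j_0}\ge5$ and $2^{\mu(k_{j_0})}\ge F$. For every $r\ge2$ there is a $K$-grammar $G_r$ over $\Sigma_{r+C}$, computable from $r$, with the following property. If $J\ge j_0$ and*
$$k_{j+1}\le\beta\bigl(r^{\mu(k_j)}\bigr)\quad\text{for all } j_0\le j\le J,\tag{3}$$
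*then no number smaller than $k_{J+1}$ is a tell-tale bound for $G_r$ in $\mathcal P_{r+C}(K)$.*

**Proof.** Put
$$\Lambda=\bigcup_{j\ge j_0}(k_j+M),\qquad K_1=\{k\in K\mid k_{j_0}\le k<k_{j_0}+F\}.$$
All members of $K$ are congruent to $1$ modulo $d$. So $k_j\ge k_{j_0}+F$ implies $k_j+M\subseteq k_{j_0}+M$, and hence $\Lambda=K_1+M$. Note also that $\Lambda\subseteq1+M$.

The grammar $G_r$ has the axiom $b$, the productions $P_0$, and all productions $Y\to z$ with $z\in\Gamma^+$ and $lg(z)\in K_1$. It depends on $K$ only through the finite sets $K_0$ and $K_1$, so it is computable from $r$.

Let $L_0$ be the pure language generated from $b$ by $P_0$. By (2), the words of $L_0$ containing $Y$ are the words $yYy'$ with $yy'\in\Gamma^+$ and $lg(yy')\in M$. No production applies to a word over $\Gamma$. Therefore
$$L(G_r)=L_0\cup\{w\in\Gamma^+\mid lg(w)\in\Lambda\}.$$

Assume (3), and write $\ell_j=r^{\mu(k_j)}$. Let $H$ have the axiom $b$, the productions $P_0$, and, for $j_0\le j\le J$, all productions $Y\to z$ such that $z\in\Gamma^{k_j}$ contains an $\ell_j$-error. Then $H$ is a $K$-grammar and $L_0\subseteq L(H)\subseteq L(G_r)$.

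We first show that $L(H)$ contains every word $w\in L(G_r)$ shorter than $k_{J+1}$. We may assume that $w\notin L_0$. Then $w\in\Gamma^+$ and $lg(w)\in\Lambda$, so $w\in V$ by (2). Let $j$ be the largest index with $lg(w)\in k_j+M$. We have $j_0\le j\le J$. The number $lg(w)-k_{j+1}$ is a multiple of $d$ outside $M$, and so it is smaller than $F$. Since $F\le\ell_j$, we obtain from (3) that
$$lg(w)<k_{j+1}+F\le\beta(\ell_j)+\ell_j .$$
By Lemma 3(i) and (ii), $w$ contains an $\ell_j$-error of length at most $k_j$. Extend it to a subword $z$ of length exactly $k_j$, and write $w=yzy'$. Then $lg(yy')\in M$, and in $H$ we have
$$b\Rightarrow^*yYy'\Rightarrow w .$$

It remains to show that $L(H)\ne L(G_r)$. The set $\Lambda$ is infinite, so Lemma 3(iii) gives a word $v\in V$ with $lg(v)\in\Lambda$ that contains no $\ell_J$-error. This word belongs to $L(G_r)$ but not to $L_0$. Every word of $L(H)\setminus L_0$ contains an $\ell_j$-error for some $j\le J$, and hence an $\ell_J$-error. Thus $v\notin L(H)$. ∎

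**Theorem 5** *If $n>\gamma(K)+C$, then $\mathcal P_n(K)$ is not identifiable.*

**Proof.** Let $r=n-C$. Then $r\ge2$, and we can choose $c$ with $\gamma(K)<c<r$. Since $\mu(m)/m$ tends to $1$, all sufficiently large $j$ satisfy
$$k_{j+1}\le\beta(c^{k_j})\le\beta\bigl(r^{\mu(k_j)}\bigr).$$
For a sufficiently large $j_0$, condition (3) therefore holds for every $J\ge j_0$. By Lemma 4, $G_r$ has no tell-tale bound in $\mathcal P_n(K)$. Now apply Lemma 1(ii). ∎

**Corollary 6** *If $K$ has an infinite recursively enumerable subset, then $\gamma(K)=1$, and $\mathcal P_n(K)$ is not identifiable for any $n\ge C+2$.*

**Proof.** There is a computable function $f$ with $k_{j+1}\le f(k_j)$ for all $j$. By (1), $f(m)\le\beta(2\log_2m+e)$ for some constant $e$. For every $c>1$, this is at most $\beta(c^m)$ when $m$ is large. ∎

## 4 Sets of lengths with large gaps

Inside a gap of $K$ no new productions become available. If the gap is long enough, the productions below it cannot generate all words of a language up to the end of the gap without generating the whole language.

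**Lemma 7** *There is a computable function $\kappa$ from pure grammars to positive integers with the following property, for every $K$. If $G$ has $n$ letters and the number*
$$B=\beta\bigl(\kappa(G)\,k_j\,n^{k_j}\bigr)$$
*is smaller than $k_{j+1}$, then $B$ is a tell-tale bound for $G$ in $\mathcal P(K)$.*

**Proof.** Let $G=(\Sigma,P,s)$, and let $H$ be a $K$-grammar with $T(G,B)\subseteq L(H)\subseteq L(G)$. After deleting the productions that can never be applied, we may regard $H$ as a grammar over $\Sigma$. Its axiom $s'$ has length $lg(s)$, since $s\in L(H)$ and $s'\in L(G)$.

Put $m=k_j$, and obtain $H'$ from $H$ by keeping only the productions whose right hand sides have length at most $m$. The other right hand sides have length at least $k_{j+1}>B$. Hence $L(H')$ contains all words of $L(G)$ of length at most $B$.

There are at most $mn^{m+1}$ productions over $\Sigma$ with right hand sides of length at most $m$. Encode the pair $(G,H')$ by listing $G$, the word $s'$, the number $m$ in unary, and one bit for each of these productions. The code has length at most $\kappa'(G)\,m\,n^m$, for a computable function $\kappa'$.

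Let $\varphi$ be the partial computable function that, given such a code, searches for a shortest word of $L(G)\setminus L(H')$ and returns its length. Let $e$ be its constant in (1), and define $\kappa(G)=2\kappa'(G)+e$. If $L(G)\setminus L(H')$ were nonempty, then by (1) it would contain a word of length at most $B$, which is impossible. Thus $L(G)\subseteq L(H')\subseteq L(H)$. ∎

The proof also applies to a finite nonempty $K$, with $k_j=\max K$ and $k_{j+1}=\infty$. With Lemma 1(i), it gives the inferability result of [11] for a fixed bound on the lengths.

**Remark 8** *For infinite $K$ and $n\ge2$, the finite languages $\{b,a^{k_1},\ldots,a^{k_j}\}$, $j\ge1$, belong to $\mathcal P_n(K)$. They form an infinite strictly increasing chain. Hence these classes have neither finite thickness nor finite elasticity, even when they are inferable.*

**Theorem 9** *(i) If $n<\gamma(K)$, then $\mathcal P_n(K)$ is identifiable.*

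*(ii) $\mathcal P(K)$ is identifiable if and only if $\gamma(K)=\infty$.*

*If $K$ is limit computable, then both statements hold with "inferable" in place of "identifiable".*

**Proof.** Let $G$ have $n<\gamma(K)$ letters. Choose $c>n$ such that $K$ has infinitely many $c$-gaps. For all large $m$ we have $\kappa(G)\,m\,n^m\le c^m$. Hence some $j$ satisfies the hypothesis of Lemma 7, and $G$ has a tell-tale bound in $\mathcal P(K)$ and in all its subclasses. If $K$ is limit computable, such a $j$ and the corresponding bound can be found with an oracle for the halting problem.

Lemma 1(i) now gives (i) and the "if" part of (ii), in both versions. If $\gamma(K)$ is finite, then $\mathcal P(K)$ has a subclass that is not identifiable, by Theorem 5. ∎

**Remark 10** *The size of the alphabet can be decisive at any level. Given a rational $c>1$, choose $k_1$ so large that $\beta(c^k)\ge k$ for all $k\ge k_1$, and put $k_{j+1}=\beta(c^{k_j})+1$. Applying (1) to the function $U(\pi)+1$ gives $\beta(x)+1\le\beta(2x+e)$ for large $x$, and so $\gamma(K)=c$. With $c=n+\frac12$, the class $\mathcal P_n(K)$ is inferable, while $\mathcal P_{n+C+1}(K)$ is not even identifiable.*

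## 5 Inferring with computable learners

We now drop all assumptions on the complexity of $K$. A computable learner need not know where the gaps are. What it needs is an estimate, correct in the limit, of how far away they can be.

**Theorem 11** *$\mathcal P(K)$ is inferable if and only if there is a limit computable function $f$ such that, for every integer $c\ge2$, the set $K$ has a $c$-gap at some $k_j\le f(c)$.*

**Proof.** Suppose that $f$ exists. For a grammar $G$ with $n$ letters, put $c=2n\,\kappa(G)$. Then $\kappa(G)\,m\,n^m\le c^m$ for all $m\ge1$. Applying Lemma 7 at a $c$-gap $k_j\le f(c)$, we see that $\beta(c^{f(c)})$ is a tell-tale bound for $G$. This number is limit computable from $G$, so Lemma 1(i) applies.

Conversely, suppose that $\mathcal P(K)$ is inferable. Fix $j_0$ as in Lemma 4, so large that $\mu(k_j)\ge k_j/2$ for all $j\ge j_0$. Given $c$, put $r=c^2$. By Lemma 1(ii), we can compute with the oracle a tell-tale bound $N$ for $G_r$ in $\mathcal P(K)$. Define $f(c)=\max(N,k_{j_0})$.

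Let $J$ be the least index with $J\ge j_0$ and $k_{J+1}>N$. Then $k_J\le f(c)$. By Lemma 4, condition (3) fails for this $J$. Hence some $j$ with $j_0\le j\le J$ satisfies
$$k_{j+1}>\beta\bigl(r^{\mu(k_j)}\bigr)\ge\beta(c^{k_j}).$$
This is the required $c$-gap. ∎

We end this section with four consequences.

**Theorem 12** *(i) For a nonempty recursively enumerable set $K$, the class $\mathcal P(K)$ is inferable if and only if $K$ is finite.*

*(ii) There is an infinite set $K$ with recursively enumerable complement such that $\mathcal P(K)$ is inferable.*

*(iii) The positive integers can be partitioned into two infinite sets $K$ and $K'$ such that both $\mathcal P(K)$ and $\mathcal P(K')$ are inferable.*

*(iv) There is a set $K$ such that $\mathcal P(K)$ is identifiable but not inferable.*

**Proof.** (i) follows from Corollary 6 and the observation after Lemma 7.

(ii) Let $\beta_t$ be defined like $\beta$, but using only programs that halt within $t$ steps. Start with the list of all positive integers. At stage $t$, let $k_1<k_2<\cdots$ be the current list. If some $j\le t$ satisfies $k_{j+1}\le\beta_t(j^{k_j})$, delete $k_{j+1}$ for the least such $j$. Let $K$ consist of the numbers that are never deleted.

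The first entry never changes. Once $k_1,\ldots,k_j$ have settled, the next entry is deleted only while it is at most $\beta(j^{k_j})$, and any such entry is eventually deleted. It therefore settles at a value larger than $\beta(j^{k_j})$. Thus $K$ is infinite and has a $j$-gap for every $j$. Its complement is recursively enumerable, so Theorem 9 applies.

(iii) Put $m_1=1$ and $m_{i+1}=m_i+1+\beta(i^{m_i})$. Assign the intervals $[m_i,m_{i+1})$ alternately to $K$ and $K'$. For $i\ge2$, the set that does not receive the $i$th interval has an $i$-gap at $m_i-1$. Both sets are limit computable and $\gamma(K)=\gamma(K')=\infty$, so Theorem 9 applies.

(iv) List all total limit computable functions as $f_1,f_2,\ldots$. We build $K$ in stages, starting with the element $1$. At stage $i$, let $m$ be the largest element chosen so far. Choose an integer $c>i$ so large that $\beta(c)\ge m$ and $\beta(c^k)\ge k+1$ for all $k\ge1$. This is possible because, by (1), $\beta(2^k)>k$ for all large $k$.

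Put $m'=\max(m,f_i(c)+1)$. Add all integers from $m$ to $m'$, and let $\beta(c^{m'})+1$ be the next element. The first $c$-gap of $K$ is then at $m'>f_i(c)$. The resulting set has $\gamma(K)=\infty$, but no $f_i$ satisfies the condition of Theorem 11. ∎

## 6 Concluding remarks

Over unrestricted finite alphabets we have determined all sets of production lengths for which pure context-free languages can be learned from positive data, both by arbitrary and by computable learners. Among recursively enumerable restrictions on the lengths, the finite ones of [11] cannot be improved. Infinite sets of lengths also work, but only when they have gaps of busy beaver size.

For a fixed alphabet, Theorems 5 and 9 leave the range $\gamma(K)\le n\le\gamma(K)+C$ undecided, and we have made no attempt to minimize $C$. In particular, two letters suffice for the negative result of [11] when all lengths are allowed. We leave open whether there is an infinite decidable set $K$ for which $\mathcal P_2(K)$ is inferable.
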